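\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pth}{P_{\mathrm{th}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\lo}{\underline{\nu}}
\newcommand{\hi}{\overline{\nu}}
\allowdisplaybreaks

\begin{document}
\title{Delay-Optimal Thresholds under Finite-State Markov Arrivals and Fading Follow One Curve up to a Mixing-Time Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a single link that minimizes average delay under an average power constraint. The buffer is finite and lossless, power is convex in the rate, and arrivals and fading are modulated by a finite irreducible Markov chain. For Markov arrivals and i.i.d.\ fading, Zhao, Chen, Lee, and Shroff showed that an optimal policy is described by thresholds, with a separate family for each arrival state. We prove that these families are bounded perturbations of a single curve, also under Markov fading. Suppose that at most $A$ packets arrive and at most $S\ge A$ are sent per slot. Then all thresholds of an optimal policy, measured on the residual backlog, lie within $2(A+S)T$ packets of one nondecreasing function of the marginal power. Here $T$ is an averaged uniform mixing time of the chain. The bound does not depend on the buffer size, the power functions, or the power constraint. Its order $ST$ is attained for every chain with $T\ge18$, by suitable arrival sizes and state-dependent power functions. It is also attained by on-off arrivals over i.i.d.\ fading. Finally, if there are $J$ distinct marginal powers, a policy that uses a single threshold curve for all Markov states matches every optimal operating point with at most $2(A+S)TJ$ additional packets of buffer and of average backlog. For policies of this type, the order of this overhead is optimal in the worst case.
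\end{abstract}

\section{Introduction}

A wireless transmitter saves energy by spreading bursts over time and by waiting for good channels, and both choices delay its packets. Cross-layer scheduling balances the two effects by adapting the rate to the queue. When traffic or fading is correlated in time, the optimal rate also depends on what the present state predicts. This paper determines how far that dependence can move the optimal policy.

The delay-power tradeoff was formulated through dynamic programming by Collins and Cruz \cite{CC} and by Berry and Gallager \cite{BG}. Its order of growth near the minimum power is studied in \cite{BG,Neely,VM}, along with simple rules driven by the backlog and the current channel. For a Markov channel, Wu, Arapostathis, and Shakkottai \cite{WAS} derived a threshold rule from a heavy-traffic limit in which the channel dynamics are averaged out.

A second line of work concerns the structure of exactly optimal policies. Monotonicity of the rate in the queue length is known in many models, including models with Markov arrivals or channels \cite{GKS,ABK,DK,FS,DSK}. Chen \emph{et al.}\ \cite{Chen} obtained a threshold description for i.i.d.\ arrivals. The closest work to ours is that of Zhao, Chen, Lee, and Shroff \cite{Zhao}, who treat Markov arrivals over i.i.d.\ fading. Their main result \cite[Theorems 6 and 8]{Zhao} gives an optimal policy with a threshold for each rate, arrival state, and channel state, randomized in at most one state. For a fixed arrival state, they also order the thresholds across channel states \cite[Theorem 9]{Zhao}.

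These theorems do not relate the thresholds of different Markov states. Ding, Sadeghi, and Kennedy \cite{DSK} obtain monotonicity in a Markov channel state under an additional sufficient condition. Borkar \emph{et al.}\ \cite{BKPS}, following \cite{ABK}, remark that a Markov channel state does not lend itself to the structural results available for the queue. We know of no earlier bound that relates the optimal thresholds across the states of an arbitrary finite irreducible chain, uniformly in the buffer size and the costs.

In this work, we strengthen the threshold theorem of \cite{Zhao} by proving such a bound. We keep its finite lossless buffer, convex power, and peak rate $S$ no smaller than the largest batch $A$, and we also allow Markov fading. Theorem~\ref{th_main} places all thresholds within $C=2(A+S)T$ packets of one nondecreasing function of the marginal power, where $T$ is the mixing time defined in Section~IV. No reversibility, aperiodicity, or stochastic ordering is assumed. In the model of \cite{Zhao}, changing the arrival state therefore moves a threshold by at most $C$, however large the buffer and however tight the power constraint.

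We then show that $T$ is the right parameter. For each individual chain with $T\ge18$, suitable arrival sizes and state-dependent power functions force a shift of order $ST$. On-off traffic forces the same order within the model of \cite{Zhao}. Finally, we use the upper bound to remove the Markov state from the thresholds. With $J$ distinct marginal powers, this costs no power and at most $JC$ packets of buffer and of average backlog.

Our starting tools are standard: Lagrangian relaxation with randomization \cite{BR}, the average-cost optimality equation \cite{Put}, and the rule that infimal convolution merges the slopes of convex sequences \cite{Mur}. The existence of an optimal threshold policy is essentially known from the works above, and we prove it in the form that we need. The contributions are Theorems~\ref{th_main}--\ref{th_J}.

Section II describes the model, and Section III constructs an optimal policy. Section IV proves the order relation and its converses. Section V treats policies with a single threshold curve, and Section VI concludes.

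\section{System Model}

Time is slotted. The state $x[n]$ is an irreducible Markov chain on a finite set $\mathcal X$, with transition matrix $\Gamma=[\gamma_{x,x'}]$ and stationary distribution $\phi$. Independently of it, a fast-fading state $\iota[n]\in\{1,\dots,L\}$ is drawn i.i.d.\ with probabilities $\eta_\iota$. At the start of slot $n$, a batch of $a_{x[n]}\in\{0,\dots,A\}$ packets arrives. The transmitter then sends $s[n]\in\{0,\dots,S\}$ packets, where $S\ge A$. We assume that $\alpha=\sum_x\phi_xa_x$ satisfies $0<\alpha<S$, which excludes only the constant arrival processes $0$ and $S$.

The buffer has size $Q>A$, and we put $K=Q-A$. The queue length $q[n]\in\{0,\dots,Q\}$ and the \emph{residual backlog} $y[n]$ obey
\begin{equation}
y[n]=q[n]-s[n]\in\{0,\dots,K\},\qquad q[n+1]=y[n]+a_{x[n+1]}.
\end{equation}
The restriction on $y[n]$ rules out underflow and overflow. A rate that respects it is called feasible.

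Sending $s$ packets in state $(x,\iota)$ takes power
\begin{equation}
P_{x,\iota}(s)=\sum_{r=1}^s p_{x,\iota,r},\qquad 0\le p_{x,\iota,1}\le\dots\le p_{x,\iota,S}.
\end{equation}
We call the marginal powers $p_{x,\iota,s}$ \emph{prices} and write $p_{\max}$ for the largest. The model of \cite{Zhao} is the case in which $a_x=x$ and the prices do not depend on $x$. Its AWGN channel has $L=1$.

A policy $F$ chooses feasible rates causally, and may randomize and use the whole history. From a given initial state, let $P_F$ and $Y_F$ be the upper limits of the expected time averages of the power and of $y[n]$. By Little's law, the average delay is $D_F=1+Y_F/\alpha$. The optimal tradeoff is
\begin{equation}\label{problem}
D^*(\Pth)=\inf\{D_F: P_F\le\Pth\},
\end{equation}
where the infimum runs over all policies and initial states. The constraint $\Pth$ is \emph{feasible} if this set is nonempty.

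A \emph{table} $\tau$ consists of thresholds $\tau_{x,\iota,s}\in\{0,\dots,K\}$, $1\le s\le S$, that are nondecreasing in $s$. It prescribes the rate
\begin{equation}\label{rate}
s^\tau(q,x,\iota)=\#\{s:\ \tau_{x,\iota,s}+s\le q\}.
\end{equation}
Thus the $s$th packet is sent when at least $\tau_{x,\iota,s}$ packets would remain after it. The numbers $\tau_{x,\iota,s}+s$ are $S$ distinct elements of $\{1,\dots,K+S\}$, and $q\le K+S$. Hence this rate is feasible, and both $s^\tau$ and $q-s^\tau$ are nondecreasing in $q$. The queue-length thresholds of \cite{Zhao} are
\begin{equation}\label{convert}
q_F(s-1,a,\iota)=\min\{Q,\ \tau_{a,\iota,s}+s-1\}.
\end{equation}

A \emph{mixture} of two tables picks one of them independently in each slot, with fixed probabilities. A \emph{threshold policy} is a table, or a mixture of two tables that differ by one in a single entry. It randomizes in at most one state, as in \cite{Zhao}. By its tables we mean those used with positive probability.

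\section{Threshold-Based Optimal Transmission Policy}

In this section, we express optimal thresholds through the marginal cost of keeping a packet. We first minimize $\theta Y_F+P_F$ for a weight $\theta>0$, and then vary $\theta$ to meet the power constraint.

\subsection{The Lagrangian Relaxation Problem}

For a real array $w(y,x)$ with $1\le y\le K$, let $v^w(k,x,\iota)$ be the $k$th smallest of the $K+S$ numbers
\begin{equation}\label{list}
w(1,x),\dots,w(K,x),\quad p_{x,\iota,1},\dots,p_{x,\iota,S}.
\end{equation}
We use the conventions $w(y,x)=-\infty$ for $y\le0$ and $w(y,x)=+\infty$ for $y>K$.

\begin{lemma}\label{lem_fixed}
For each $\theta>0$, the equations
\begin{equation}\label{fixed}
w(y,x)=\theta+\sum_{x',\iota}\gamma_{x,x'}\eta_\iota\, v^w(y+a_{x'},x',\iota),\qquad 1\le y\le K,\ x\in\mathcal X,
\end{equation}
have a unique solution $w_\theta$. It is nondecreasing in $y$, strictly increasing in $\theta$, and continuous in $(\theta,\eta)$, where zero probabilities $\eta_\iota$ are allowed.
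\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_fixed}.
\end{IEEEproof}

Write $v=v^{w_\theta}$. Since $\Gamma$ is irreducible, there are a number $g_\theta$ and a vector $b$ that solve the Poisson equation
\[
b(x)+g_\theta=\sum_{x',\iota}\gamma_{x,x'}\eta_\iota\Big[b(x')+\sum_{k=1}^{a_{x'}}v(k,x',\iota)\Big].
\]
Define $W(y,x)=b(x)+\sum_{j=1}^y w_\theta(j,x)$ and
\begin{equation}\label{V}
V(q,x,\iota)=\min_{s\text{ feasible}}\{P_{x,\iota}(s)+W(q-s,x)\}=b(x)+\sum_{k=1}^q v(k,x,\iota).
\end{equation}
The second equality holds because the minimum selects the $q$ smallest terms of the two sorted lists in \eqref{list}. Adding \eqref{fixed} at levels $1,\dots,y$ to the Poisson equation gives
\begin{equation}\label{bellman}
W(y,x)+g_\theta=\theta y+\sum_{x',\iota}\gamma_{x,x'}\eta_\iota V(y+a_{x'},x',\iota),\qquad 0\le y\le K.
\end{equation}

Under any policy, let $V[n]$ be the value of $V$ in slot $n$. Let $e[n]\ge0$ be the amount by which the chosen rate misses the minimum in \eqref{V}. By \eqref{bellman},
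\begin{equation}\label{telescope}
\E\{\theta y[n]+P_{x[n],\iota[n]}(s[n])\}=g_\theta+\E\{e[n]\}+\E\{V[n]-V[n+1]\}.
\end{equation}
Averaging over time shows that, from every initial state,
\begin{equation}\label{lower}
\theta Y_F+P_F\ge g_\theta.
\end{equation}
Under a stationary policy the time averages converge, so equality holds if the policy always attains the minimum in \eqref{V}.

To identify such policies, define
\[
\lo_x(u)=\#\{1\le y\le K: w_\theta(y,x)<u\},\qquad
\hi_x(u)=\#\{1\le y\le K: w_\theta(y,x)\le u\}.
\]
Suppose that a table satisfies
\begin{equation}\label{greedy}
\lo_x(p_{x,\iota,s})\le\tau_{x,\iota,s}\le\hi_x(p_{x,\iota,s})\qquad\text{for all }x,\iota,s.
\end{equation}
Place $p_{x,\iota,s}$ in position $\tau_{x,\iota,s}+s$, and fill the other positions with $w_\theta(\cdot,x)$ in order. This sorts \eqref{list}, and its first $q$ positions contain $s^\tau(q,x,\iota)$ prices. The table therefore always attains the minimum in \eqref{V}.

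\subsection{The Optimal Policy under a Power Constraint}

Call a policy \emph{$(\theta,E)$-efficient} if $\theta Y_F+P_F\le g_\theta+\theta E$ from every initial state. For use in Section V, we allow the policy to run in a larger buffer. Feasibility of $\Pth$ and the quantities $g_\theta$ and $D^*$ always refer to the buffer $Q$.

\begin{lemma}\label{lem_budget}
Let $E\ge0$, and let $\tau^0,\dots,\tau^R$ be tables for a common buffer with $\tau^i\le\tau^{i+1}\le\tau^i+1$ entrywise. Suppose that $\tau^0$ is $(\theta,E)$-efficient for all large $\theta$, that $\tau^R$ is so for all small $\theta>0$, and that each mixture of consecutive tables is so for some $\theta>0$. Then, for every feasible $\Pth$, one of these tables or mixtures satisfies $P_F\le\Pth$ and $D_F\le D^*(\Pth)+E/\alpha$ from every initial state.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_budget}.
\end{IEEEproof}

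For each $x$, order the pairs $(\iota,s)$ by increasing price, breaking ties first by increasing $s$ and then by decreasing $\iota$. We call this the \emph{price order}.

\begin{theorem}\label{th_exist}
For every feasible $\Pth$, some threshold policy attains $D^*(\Pth)$ from every initial state. Its tables satisfy \eqref{greedy} for a common $\theta>0$, and for each $x$ they are nondecreasing in the price order.
\end{theorem}
\begin{IEEEproof}
Let $\tau(\theta)$ be the table of lower bounds in \eqref{greedy}. By Lemma~\ref{lem_fixed}, it is a nonincreasing, right-continuous function of $\theta$ with finitely many jumps. Its left limit $\tau(\theta-)$ is the table of upper bounds.

Let $\theta$ decrease from $\infty$ to $0$. At each jump, pass from $\tau(\theta)$ to $\tau(\theta-)$ by unit steps. For each $x$, raise the entries in reverse price order, finishing one entry before starting the next. Every intermediate array is nondecreasing in the price order, so it is a table, and it satisfies \eqref{greedy} at that jump. The resulting sequence meets the hypotheses of Lemma~\ref{lem_budget} with $E=0$.
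\end{IEEEproof}

\section{Order Relation of the Thresholds across Markov States}

In this section, we compare marginal costs in different Markov states and obtain the main theorem. We then show that its order cannot be improved.

\subsection{The Mixing Time}

Let $T$ be the least positive integer for which some convex combination $G=\sum_{k=1}^T c_k\Gamma^k$ satisfies
\begin{equation}\label{mix}
\tfrac34\phi_z\le G(x,z)\le\tfrac54\phi_z\qquad\text{for all }x,z\in\mathcal X.
\end{equation}
Taking a single power shows that $T$ is at most the usual uniform mixing time \cite{LP}. Averaging over time, a familiar device in the theory of mixing \cite{LW}, also covers periodic chains.

Let $h_z(x)$ be the expected time to reach $z$ from $x$, with $h_z(z)=0$. The mean return time to $z$ is $1/\phi_z$, so $\Gamma h_z-h_z=\mathbf 1_{\{z\}}/\phi_z-1$. Hence
\begin{equation}\label{hit}
\sum_{k=i}^{j-1}\Big(\frac{\Gamma^k(x,z)}{\phi_z}-1\Big)=(\Gamma^jh_z)(x)-(\Gamma^ih_z)(x).
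\end{equation}
Uniform weights therefore give $T\le1+4\max_{x,z}h_z(x)<\infty$. From now on,
\begin{equation}
C=2(A+S)T.
\end{equation}

\subsection{All Thresholds Follow One Curve}

The key fact is that $C$ additional packets outweigh any change of Markov state. It plays the role of a Harnack inequality for \eqref{fixed}.

\begin{lemma}\label{lem_compare}
For all $\theta>0$, all $x,x'\in\mathcal X$, and $1\le y\le K-C$,
\begin{equation}\label{harnack}
w_\theta(y,x)<w_\theta(y+C,x').
\end{equation}
Consequently, $\hi_{x'}(u)\le\lo_x(u)+C$ for every real $u$.
\end{lemma}
\begin{IEEEproof}
Write $w(j)$ for the vector $w_\theta(j,\cdot)$. The list \eqref{list} contains only $S$ prices, so
\[
w_\theta(k-S,z)\le v(k,z,\iota)\le w_\theta(k,z)
\]
for every state $z$, whatever their values. By \eqref{fixed} and monotonicity in the level,
\[
\theta+\Gamma w(j-S)\le w(j)\le\theta+\Gamma w(j+A).
\]
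Each inequality is used only when its levels lie in $\{1,\dots,K\}$. Iterate it $k\le T$ times, use monotonicity again, and average with the weights $c_k$. With $\bar\theta=\theta\sum_k kc_k>0$, we obtain
\begin{equation}\label{sandwich}
\bar\theta+Gw(j-ST)\le w(j)\le\bar\theta+Gw(j+AT).
\end{equation}

Let $f_0\le f_1\le f_2\le f_3\le f_4$ be the vectors $w(j)$ at the five levels
\[
y,\quad y+AT,\quad y+(A+S)T,\quad y+(2A+S)T,\quad y+C.
\]
Then \eqref{sandwich} gives
\begin{equation}\label{five}
f_0\le\bar\theta+Gf_1\le f_2\le\bar\theta+Gf_3\le f_4.
\end{equation}
Put $\Delta^-=\phi(f_2-f_1)$, $\Delta^+=\phi(f_3-f_2)$, and $\Delta=\Delta^-+\Delta^+$, where $\phi f=\sum_z\phi_zf(z)$. Since $\phi G=\phi$, the second inequality in \eqref{five} gives $\Delta\ge\Delta^-\ge\bar\theta>0$.

We next bound the oscillation $\osc f_2=\max f_2-\min f_2$ by $\Delta$. By \eqref{five} and the upper bound in \eqref{mix},
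\[
-\tfrac54\Delta^-\le-G(f_2-f_1)\le f_2-\bar\theta-Gf_2\le G(f_3-f_2)\le\tfrac54\Delta^+.
\]
By the lower bound in \eqref{mix}, all rows of $G$ share a common part of mass $3/4$. Thus $\osc Gf\le\frac14\osc f$ for every vector $f$. It follows that $\osc f_2\le\frac14\osc f_2+\frac54\Delta$, and so
\[
\osc f_2\le\tfrac53\Delta,\qquad \osc Gf_2\le\tfrac5{12}\Delta.
\]
Finally, the outer inequalities in \eqref{five} and the lower bound in \eqref{mix} yield
\begin{align*}
f_4(x')-f_0(x)&\ge (Gf_3)(x')-(Gf_1)(x)\\
&\ge (G(f_3-f_2))(x')+(G(f_2-f_1))(x)-\osc Gf_2\\
&\ge\tfrac34\Delta-\tfrac5{12}\Delta>0.
\end{align*}
This proves \eqref{harnack}.

If $\hi_{x'}(u)>\lo_x(u)+C$, then $y=\lo_x(u)+1$ satisfies $y+C\le K$ and $w_\theta(y+C,x')\le u\le w_\theta(y,x)$. This contradicts \eqref{harnack}.
\end{IEEEproof}

\begin{theorem}[Main theorem]\label{th_main}
In the model of Section II, let $\Pth$ be feasible. There are a threshold policy $F^*$, optimal from every initial state, and a nondecreasing function $\Phi$ such that the tables of $F^*$ satisfy
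\begin{equation}\label{main}
\Phi(p_{x,\iota,s})\le\tau_{x,\iota,s}\le\Phi(p_{x,\iota,s})+2(A+S)T
\qquad\text{for all }x,\iota,s.
\end{equation}
In particular, for any two Markov states, fading states, and rates,
\begin{equation}\label{order}
p_{x,\iota,s}\le p_{x',\iota',s'}\quad\Longrightarrow\quad
\tau_{x,\iota,s}\le\tau_{x',\iota',s'}+2(A+S)T.
\end{equation}
Within each Markov state, the thresholds are nondecreasing in the price order with no additive term.
\end{theorem}
\begin{IEEEproof}
Take the policy and the weight $\theta$ of Theorem~\ref{th_exist}, and let $\Phi(u)=\min_x\lo_x(u)$. Lemma~\ref{lem_compare} gives $\Phi(u)\le\lo_x(u)\le\hi_x(u)\le\Phi(u)+C$. Hence \eqref{greedy} implies \eqref{main}, and \eqref{order} follows because $\Phi$ is nondecreasing. The last assertion is part of Theorem~\ref{th_exist}.
\end{IEEEproof}

In the model of \cite{Zhao}, Theorem~\ref{th_main} recovers the threshold structure of their Theorems 6 and 8 and the channel ordering of their Theorem 9. Through \eqref{convert}, it adds
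\begin{equation}
|q_{F^*}(s,a,\iota)-q_{F^*}(s,a',\iota)|\le2(A+S)T\qquad\text{for all }a,a',
\end{equation}
where $T$ depends only on the arrival chain. The bound carries no information when $K\le C$, and it matters most at large delay. Indeed, the residual backlog eventually stays at or below the largest threshold, so that threshold is at least $\alpha(D^*(\Pth)-1)$. It grows with the delay, while $C$ stays fixed.

\subsection{Tightness of the Order Relation}

The first converse holds chain by chain.

\begin{theorem}\label{th_every}
Let $\Gamma$ be any finite irreducible chain with $T\ge18$. Let the arrival sizes be arbitrary subject to $m=\min_x\min\{a_x,S-a_x\}\ge1$. There are a buffer size, two fast-fading states, linear power functions $P_{x,\iota}$, and a feasible $\Pth$ with the following property. Every table of every optimal threshold policy has two thresholds of equal price that differ by $m\lfloor T/18\rfloor$.
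\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_every}.
\end{IEEEproof}

Suppose, for instance, that $S/4\le a_x\le3S/4$ and $T\ge18$. The smallest additive term for which \eqref{order} can be met for all buffers, fast-fading laws, power functions, and constraints then lies between $ST/144$ and $4ST$.

In particular, neither the relaxation time nor the total-variation mixing time can replace $T$ in our model. Consider two states with $\gamma_{0,1}=\delta\le1/2$ and $\gamma_{1,0}=1/2$. The second eigenvalue lies in $[0,1/2]$, so both of those times are bounded. However, $\Gamma^k(1,1)\ge2^{-k}$ and $\phi_1\le2\delta$, so $T\to\infty$ as $\delta\to0$.

Theorem~\ref{th_every} uses prices that depend on the Markov state. The next result shows that correlated arrivals alone can produce a shift of the same order.

\begin{theorem}\label{th_onoff}
Let $m,d\ge1$ be integers and $A=S=2m$. There is an instance of the model of \cite{Zhao}, with arrivals in $\{0,A\}$, $L=2$, and $d\le T\le3d$, in which every table of every optimal threshold policy satisfies
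\[
\tau_{0,2,1}-\tau_{A,2,1}=md\ge ST/6.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_onoff}.
\end{IEEEproof}

\section{The Delay-Power Tradeoff with a Single Threshold Curve}

In this section, we turn the order relation into a performance guarantee. Let $u_1<\dots<u_J$ be the distinct prices. A \emph{curve} is a sequence of integers $0\le\Phi_1\le\dots\le\Phi_J$. It defines the table with $\tau_{x,\iota,s}=\Phi_j$ whenever $p_{x,\iota,s}=u_j$. A \emph{single-curve policy} uses one curve, or mixes two curves that differ by one in a single entry.

Such a policy observes only the queue length and the current power function, so it can run even when the modulating state is hidden. In the model of \cite{Zhao}, it has $J\le SL$ thresholds in place of one family per arrival state.

Closeness of thresholds does not by itself control the power. We therefore widen each price level by $C$ packets. This creates a tie long enough for one threshold to serve all Markov states.

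\begin{theorem}\label{th_curve}
Let $\Pth$ be feasible for the buffer size $Q$. There is a single-curve policy $F$ for the buffer size $Q+JC$ such that, from every initial state,
\begin{equation}
P_F\le\Pth,\qquad D_F\le D^*(\Pth)+\frac{2(A+S)TJ}{\alpha}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix $\theta>0$, and form a list containing $C$ copies of each $u_j$. For $0\le z\le JC$, let $\Psi(z)$ be the sum of its $z$ smallest terms. For the enlarged buffer, define
\begin{align*}
\widetilde W(y,x)&=\min_z\{\Psi(z)+W(y-z,x)\},\qquad 0\le y\le K+JC,\\
\widetilde V(q,x,\iota)&=\min_s\{P_{x,\iota}(s)+\widetilde W(q-s,x)\}.
\end{align*}
Each minimum is over the arguments for which its terms are defined.

Let $z$ attain the first minimum at $(y,x)$. Keeping the same $z$ in the next slot gives
\[
\widetilde V(y+a_{x'},x',\iota)\le\Psi(z)+V(y-z+a_{x'},x',\iota).
\]
By \eqref{bellman} at level $y-z$,
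\begin{align*}
\theta y+\sum_{x',\iota}\gamma_{x,x'}\eta_\iota\widetilde V(y+a_{x'},x',\iota)
&\le\theta z+\Psi(z)+W(y-z,x)+g_\theta\\
&\le\widetilde W(y,x)+g_\theta+\theta JC.
\end{align*}
Telescoping as in \eqref{telescope} shows that every stationary policy that always attains the minimum in $\widetilde V$ is $(\theta,JC)$-efficient.

The increments of $\widetilde W(\cdot,x)$ are the numbers $w_\theta(\cdot,x)$ and the $JC$ added prices, in sorted order. Hence the analogue of \eqref{greedy} for a curve is
\begin{equation}\label{curvegreedy}
\lo_x(u_j)+(j-1)C\le\Phi_j\le\hi_x(u_j)+jC\qquad\text{for all }x,j.
\end{equation}
Set $\Phi_j(\theta)=\max_x\lo_x(u_j)+(j-1)C$. This curve is nonincreasing and right-continuous in $\theta$, with finitely many jumps. By Lemma~\ref{lem_compare}, its left limit satisfies
\[
\Phi_j(\theta-)=\max_x\hi_x(u_j)+(j-1)C\le\min_x\lo_x(u_j)+jC.
\]
Every curve between $\Phi(\theta)$ and $\Phi(\theta-)$ therefore satisfies \eqref{curvegreedy}.

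Let $\theta$ decrease from $\infty$ to $0$. Cross each jump by unit steps, raising the entries in the order $j=J,\dots,1$ so that they remain sorted. Lemma~\ref{lem_budget}, with $E=JC$, completes the proof.
\end{IEEEproof}

For fixed traffic and channel statistics, the overhead is a constant along the whole tradeoff and for all buffer sizes. The ratio of the two delays thus tends to at most one as the optimal delay grows. None of the factors $J$, $S$, and $T$ can be removed, even under i.i.d.\ fading.

\begin{theorem}\label{th_J}
Let $J\ge3$ and $m,k\ge1$ be integers. There is an instance with periodic arrivals, $A=S=2m$, $T=2k$, and $J$ distinct prices that do not depend on $x$, together with a feasible $\Pth$, for which the following holds. Every single-curve policy with $P_F\le\Pth$, in any finite buffer, has
\[
\alpha\big(D_F-D^*(\Pth)\big)\ge\frac{(J-2)ST}{4}-2.
\]
\end{theorem}
\begin{IEEEproof}
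See Appendix~\ref{app_J}.
\end{IEEEproof}

\section{Conclusion}

For a lossless link with convex power and finite-state Markov arrivals and fading, the thresholds of a delay-optimal policy are determined by their marginal powers up to $2(A+S)T$ packets. The averaged uniform mixing time gives the correct worst-case order for each chain with $T\ge18$. A single curve of $J$ thresholds attains the optimal tradeoff with an additive overhead of order $JST$ in buffer and backlog, which is the best order for such policies. We have not determined the best numerical constants.

\appendices
\section{Proof of Lemma \ref{lem_fixed}}\label{app_fixed}

Let $\mathcal B_\theta w$ denote the right side of \eqref{fixed}. The map $\mathcal B_\theta$ is continuous and order preserving, and its output is always nondecreasing in $y$.

For $y\ge1$, let $t(y,x)$ be the expected first $n$ at which $y+\sum_{i=1}^n(a_{x[i]}-S)\le0$, given $x[0]=x$. Put $t(y,x)=0$ for $y\le0$. This function is finite because $a_x\le S$, some state has $a_x<S$, and the chain is irreducible. It is nondecreasing in $y$, and for $y\ge1$ it satisfies
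\[
t(y,x)=1+\sum_{x'}\gamma_{x,x'}t(y+a_{x'}-S,x').
\]
For $\bar w=p_{\max}+\theta t$, we have $v^{\bar w}(k,x,\iota)\le p_{\max}+\theta t(k-S,x)$, so $\mathcal B_\theta\bar w\le\bar w$. The iterates of $\mathcal B_\theta$ from zero thus increase to a solution $w_\theta\le\bar w$.

For uniqueness, let $w$ and $w'$ be solutions, and let $\lambda>1$. Suppose that $\delta=\max(w-\lambda w')\ge0$. Each price satisfies $p\le\lambda p+\delta$, so $v^w\le\lambda v^{w'}+\delta$. Then \eqref{fixed} gives
\[
w\le\theta+\lambda(w'-\theta)+\delta<\lambda w'+\delta
\]
in every entry, which contradicts the definition of $\delta$. Hence $w\le\lambda w'$. Letting $\lambda\downarrow1$ and exchanging the two solutions proves that $w=w'$.

If $\theta'>\theta$, iteration from zero gives $w_{\theta'}\ge w_\theta$. Substitution in \eqref{fixed} then gives $w_{\theta'}\ge w_\theta+\theta'-\theta$. Finally, the bound $0\le w_\theta\le\bar w$ is uniform in $\eta$ and locally uniform in $\theta$. Along a convergent sequence of parameters, every limit point of the solutions solves the limiting equations. Uniqueness therefore implies continuity.

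\section{Proof of Lemma \ref{lem_budget}}\label{app_budget}

We first consider mixtures of tables $\tau\le\tau'\le\tau+1$. By \eqref{rate}, their rates differ by at most one in each state. Run two copies with mixing probabilities $r$ and $r'$, using the same $(x[n],\iota[n])$. Couple their choices so that they use different tables with probability $|r-r'|$.

Let $d[n]$ and $\sigma[n]$ be the absolute differences of their queue lengths and of their rates. When they use the same table, monotonicity of both the rate and the residual backlog gives $d[n+1]+\sigma[n]=d[n]$. Otherwise, $d[n+1]+\sigma[n]\le d[n]+2$. Thus
\[
\sum_{n<N}\E\,\sigma[n]\le d[0]+2N|r-r'|,
\]
and the average powers differ by at most $2p_{\max}|r-r'|$.

Taking $r=r'$ shows that the average power does not depend on the initial queue length. As a function of the initial state, it equals its own expectation after one transition. It is therefore independent of $\iota$ and harmonic for $\Gamma$, hence constant. So the average power is independent of the initial state and continuous along the sequence of mixtures.

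Now let $F'$ be any policy for the buffer $Q$ with $P_{F'}\le\Pth$. By \eqref{lower}, a $(\theta,E)$-efficient policy $F$ satisfies
\begin{equation}\label{cmp}
\theta Y_F+P_F\le\theta(Y_{F'}+E)+\Pth.
\end{equation}
Letting $\theta\to\infty$ gives $Y_{\tau^0}\le Y_{F'}+E$, and letting $\theta\to0$ gives $P_{\tau^R}\le\Pth$. If $P_{\tau^0}\le\Pth$, take $F=\tau^0$. Otherwise, continuity gives a mixture $F$ with $P_F=\Pth$, and \eqref{cmp} yields $Y_F\le Y_{F'}+E$. Taking the infimum over $F'$ proves the lemma.

\section{Proof of Theorem \ref{th_every}}\label{app_every}

We begin with an observation that is also used in Appendix~\ref{app_onoff}. Fix $\theta$, and let $\Pth$ be the power of the table $\tau(\theta)$. An optimal threshold policy has no more power and no more delay than this table, so it attains equality in \eqref{lower}. By \eqref{telescope}, it has a recurrent class on which each of its tables attains the minimum in \eqref{V}. This class is closed, and it contains every value of $x$ because $\Gamma$ is irreducible.

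\emph{Choice of prices.} Let $d=\lfloor T/18\rfloor$. For $z\in\mathcal X$, consider the positive vector $p=1+\max h_z-h_z$. It satisfies $\Gamma p\le p+1$. We claim that, for some $z$,
\begin{equation}\label{gap}
\max\Gamma^{2d}p-\min p>4d.
\end{equation}
All entries of $\Gamma^{2d}p$ and $\Gamma^{18d}p$ lie between $\min p$ and $\max\Gamma^{2d}p$. If \eqref{gap} failed for every $z$, then \eqref{hit} would give
\[
\Big|\frac1{16d}\sum_{k=2d}^{18d-1}\frac{\Gamma^k(x,z)}{\phi_z}-1\Big|\le\frac14
\qquad\text{for all }x,z.
\]
This would imply $T\le18d-1$, a contradiction.

Fix such a $z$, and choose $u$ with
\[
\min p+2d<u<\max\Gamma^{2d}p-2d.
\]
Let $K=md$, $P_{x,1}(s)=p(x)s$, and $P_{x,2}(s)=us$.

\emph{Marginal costs.} First take $\eta_2=0$, and write $w=w_\theta$. Then $v(k,x,1)$ is the median of $w(k-S,x)$, $p(x)$, and $w(k,x)$. Since $m\le a_x\le S-m$, equation \eqref{fixed} gives the vector inequalities
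\[
\Gamma\min\{p,w(y+m)\}\le w(y)\le\theta+\Gamma\max\{p,w(y-m)\}.
\]
We apply them inductively, using $\Gamma^kp\le p+k$ and the conventions outside $\{1,\dots,K\}$. For $0\le k\le d$, this shows that $w(y)\ge\Gamma^kp-k$ when $y>K-km$, and that $w(y)\le p+k(1+\theta)$ when $y\le km$. In particular,
\begin{equation}\label{ends}
w(1)\ge\Gamma^dp-d,\qquad w(K)\le p+d(1+\theta).
\end{equation}

\emph{Two paths.} Start at a minimizer $x_0$ of $p$. Since $\Gamma p\le p+1$, there is a path $x_0,\dots,x_d$ of positive probability with $p(x_k)\le\min p+k$.

Next start at a maximizer $x'_0$ of $\Gamma^{2d}p$. By choosing at each step a successor that is at least as large as the average, we obtain a path $x'_0,\dots,x'_d$ of positive probability with
\[
(\Gamma^{2d-k}p)(x'_k)\ge\max\Gamma^{2d}p.
\]
Since $\Gamma^{2d-k}p\le\Gamma^dp+d$, it satisfies $(\Gamma^dp)(x'_k)\ge\max\Gamma^{2d}p-d$.

Fix a sufficiently small $\theta>0$. By \eqref{ends},
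\begin{equation}\label{strict}
w(K,x_k)<u<w(1,x'_k),\qquad 0\le k\le d.
\end{equation}
By Lemma~\ref{lem_fixed}, these inequalities persist for some $\eta_2>0$. Fix this value, and let $\Pth$ be the power of $\tau(\theta)$.

\emph{The thresholds are forced.} By \eqref{strict}, the unique minimizer in \eqref{V} is $\max\{q-K,0\}$ in state $(q,x_k,2)$, and it is $\min\{q,S\}$ in state $(q,x'_k,2)$. Take an optimal threshold policy and the recurrent class described above.

Within this class, follow the first path with $\iota=2$ in slots $1,\dots,d$. The residual backlog rises by at least $m$ per slot until it reaches $K$. In the last slot it equals $K$, and the rate is at most $a_{x_d}<S$. By \eqref{rate}, every table of the policy has $\tau_{x_d,2,S}=K$.

Along the second path with $\iota=2$, the residual backlog falls by at least $m$ per slot until it reaches zero. In the last slot it equals zero, and the rate is at least $a_{x'_d}\ge1$. Hence $\tau_{x'_d,2,1}=0$. Both thresholds have price $u$, and they differ by $K=md$.

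\section{Proof of Theorem \ref{th_onoff}}\label{app_onoff}

Let the arrivals switch between $0$ and $A$ with probability $1/(4d)$ in each direction. Then
\[
\Gamma^k(x,z)/\phi_z=1\pm(1-1/(2d))^k,
\]
with the plus sign when $x=z$. The deviation is at least $1/2$ for $k\le d$, and it is at most $e^{-3/2}<1/4$ for $k=3d$. Hence $d\le T\le3d$.

Take $K=md$. In fading state $1$, the first $m$ prices are $1$ and the other $m$ are $3$. In fading state $2$, all prices are $2$. First let $\eta_2=0$.

Consider the walk that moves from $(y,x)$ to $(y+a_{x'}-m,x')$ with probability $\gamma_{x,x'}$, until it leaves $\{1,\dots,K\}$. Let $\rho(y,x)\in(0,1)$ be the probability that it leaves at the top, and let $t(y,x)$ be its mean exit time. Both depend on $y$ only through $\lceil y/m\rceil$. Moreover, $\rho$ is strictly increasing in $\lceil y/m\rceil$. To see this, drive two walks at distance $m$ with the same arrivals. The upper walk exits at the top whenever the lower one does, and with positive probability they exit at opposite ends.

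For small $\theta$, the array $w=1+2\rho+\theta t$ is therefore nondecreasing in $y$ and lies in $(1,3)$. Thus $v^w(k,x,1)$ equals $1$ for $k\le m$, equals $w(k-m,x)$ for $m<k\le K+m$, and equals $3$ beyond. The first-step equations for $\rho$ and $t$ now show that $w$ solves \eqref{fixed}.

The arrival state persists for $d$ slots with probability at least $3/4$. Hence $\rho(1,A)\ge3/4$ and $\rho(K,0)\le1/4$. For a fixed small $\theta$, we obtain
\[
1<w_\theta<3,\qquad w_\theta(K,0)<2<w_\theta(1,A).
\]
These inequalities persist for some $\eta_2\in(0,1)$. Fix it, let $\Pth$ be the power of $\tau(\theta)$, and take the recurrent class of an optimal threshold policy as in Appendix~\ref{app_every}.

In fading state $1$, the unique minimizing rate is the feasible rate closest to $m$. Runs of $d$ equal arrivals in this fading state therefore reach both $y=K$ and $y=0$ within the class. From $y=K$, a slot with arrival $0$ and $\iota=2$ has the unique minimizing rate $0$, so $\tau_{0,2,1}=K$. From $y=0$, a slot with arrival $A$ and $\iota=2$ has the unique minimizing rate $S$, so $\tau_{A,2,1}\le\tau_{A,2,S}=0$. The difference is $K=md\ge ST/6$.

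\section{Proof of Theorem \ref{th_J}}\label{app_J}

Let $x[n]$ run around a deterministic cycle of length $2k$, so that $T=2k$. Each period has $k$ consecutive slots with $S$ arrivals, followed by $k$ slots with none. Thus $\alpha=m$. Take $K=Jkm$ and $L=J$. In fading state $j$, the power is $u_js$, where
\[
u_J-u_j=\eta_j^{-k-1}\qquad(j<J),
\]
and $u_J$ is large enough to make all prices positive. We choose $\eta_1<\dots<\eta_{J-1}$ below, with $\eta_J\ge1/2$.

For the policies considered here, let $U_j$ be the long-run mean of $(S-s[n])\mathbf 1_{\{\iota[n]=j\}}$. Each policy sends $m$ packets per slot on average. Its power is therefore a policy-independent constant plus the \emph{loss}
\[
\sum_{j<J}\eta_j^{-k-1}U_j.
\]

\emph{A reference policy.} Start empty at the beginning of a period. Release the arrivals into a second queue at the constant rate $m$, which holds back at most $km$ packets. Serve the second queue with threshold $(j-1)km$ in fading state $j$. Its residual backlog is at most $(J-1)km$, and it reaches this value after any run of $Jk$ slots in state $J$. The total residual backlog is at most $K$.

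Consider a slot in state $j<J$. Suppose that, since the last such run, there has been no slot in a state below $j$ and at most $k-1$ earlier slots in state $j$. The second queue then carries over at least $jkm-(k-1)m$ packets, so it sends $S$ packets. Hence unused capacity requires either one slot in a state below $j$, or $k$ earlier slots in state $j$, since that run.

Suppose that the earliest of these slots lies $t$ slots back. There are at most $t^k$ choices for their positions. The last $t$ slots contain at least $\lfloor t/(Jk)\rfloor-k$ disjoint blocks of length $Jk$ that avoid these positions, and none of those blocks lies entirely in state $J$. By independence and a union bound,
\[
U_j\le Sc\,\eta_j\Big(\eta_j^k+\sum_{i<j}\eta_i\Big),\qquad
c=\sum_{t\ge1}t^k(1-2^{-Jk})^{\lfloor t/(Jk)\rfloor-k}<\infty.
\]

The constant $c$ depends only on $J$ and $k$. We may therefore choose $\eta_{J-1},\dots,\eta_1$ successively so small that, for all $j<J$,
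\begin{equation}\label{choice}
\sum_{i<j}\eta_i\le\eta_j^k,\qquad
\frac{\eta_{j+1}^{2kJ}}{2k\eta_j}>2ScJ,\qquad
\eta_J^{2kJ}\ge1-\frac1{JkS}.
\end{equation}
The loss of the reference policy is then at most $2ScJ$. Let $\Pth$ be its power. The optimal mean residual backlog is at most $K=JkS/2$.

\emph{Single-curve policies.} Let $F$ use curves $\Phi\le\Phi'$ that are equal or differ by one in a single entry, and let $P_F\le\Pth$. Suppose that $\Phi_J+1<(J-1)kS$. Since $\sum_{j<J}(\Phi'_{j+1}-\Phi_j)\le\Phi_J+1$, some $j<J$ satisfies $\Phi'_{j+1}-\Phi_j<kS$.

The residual backlog eventually stays at or below $\Phi'_J<JkS$. Consider $2kJ$ slots in fading state $j+1$ that end just before an interval without arrivals. They bring the residual backlog to at most $\Phi'_{j+1}$. Indeed, if it stayed above this level, it would fall by $JkS$, and once it reaches the level it cannot exceed it during these slots.

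If the next $k$ slots are in state $j$, they send at most $\Phi'_{j+1}-\Phi_j<kS$ packets. Hence $U_j\ge\eta_{j+1}^{2kJ}\eta_j^k/(2k)$. By \eqref{choice}, the loss exceeds $2ScJ$, contrary to $P_F\le\Pth$.

Thus $\Phi_J\ge(J-1)kS-1$. After $2kJ$ consecutive slots in state $J$, the residual backlog is at least $\min\{\Phi_J,JkS\}$. By \eqref{choice},
\[
Y_F\ge\eta_J^{2kJ}\big((J-1)kS-1\big)\ge(J-1)kS-2.
\]
Subtracting $JkS/2$ and substituting $T=2k$ completes the proof.

\end{document}
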